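\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\begin{document}

\title{A Short Proof of the Valuation Bounds\\ in Sequential English Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
This paper gives a short proof of the main theorem of \citet{kkp2026}, which bounds the valuation of a losing bidder in a sequence of English auctions. The value of waiting is affine in each future winning probability, so it attains its maximum when all of these probabilities are zero or one. At most one future auction then matters. The gross and net bounds follow together, with no recursion on payoffs and no summation of probabilities. The argument also yields the sharp interval for an individual bidder's value under unrestricted beliefs. Its upper endpoint uses opening prices without requiring the dominance condition on unobserved values that accompanies the original net bound.
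\end{abstract}

\section{Introduction}\label{sec:intro}

Used cars, wine, and art are often sold one lot after another to the same audience. A buyer who needs one unit may let a lot go at a price below her valuation because she hopes to do better later. Her loss then says less about her valuation than it would in an isolated sale. How much does it still say when nothing is known about what she expects?

\citet{kkp2026} (hereafter KKP) answer this question in their Theorem~1. When items are sold in decreasing order of quality, a loser's private value is at most the price she declined divided by the drop in quality to the next item. This is the \emph{gross bound}. Under a further condition, the smallest payment that can win the next item may be deducted from that price, which gives the \emph{net bound}. The theorem underlies KKP's sequential lower bound on the valuation distribution.

This paper makes two contributions. First, it proves the theorem in full from one observation: no beliefs make waiting more attractive than certainty about which future auction, if any, the bidder will win. KKP use a backward recursion for the gross bound and a separate probabilistic argument for the net bound. The observation replaces both. The theorem is elementary and its original proof is not long, so the saving is modest in absolute terms. Section~\ref{subsec:compare} states exactly what is removed.

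Second, because the proof finds the most optimistic beliefs, it leads to the exact set of values that can rationalize a bidder's record. The resulting upper bound is computed from observables alone. It is never larger than the gross bound, and it equals the net bound whenever KKP's condition for the latter holds. This result is not needed for the proof of the theorem.

The paper draws on three lines of work. In partial identification, \citet{ht2003} bound valuations in a single English auction using weak restrictions on behavior. KKP carry this approach to sequential sales. The model and Theorem~\ref{thm:main} below are theirs, and theirs is the only earlier proof I know of. Their Remark~1 already proposes bounding the value of waiting by the gross value of the best remaining item. In the literature on dynamic auctions, \citet{z2006} and \citet{bl2016} study equilibrium bids that reflect the option value of losing. In optimization, it is classical that a function affine in each variable attains its maximum over a cube at a vertex \citep[see][]{r1972}. The same linearity explains why a mixed strategy cannot beat the best pure strategy. Only the use of this fact in KKP's model is claimed here, and its one-sentence justification is included in the proof.

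Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} states the theorem, compares the proofs, and treats robustness and sharpness. Section~\ref{sec:conclusion} offers closing remarks. Appendix~\ref{app:proofs} contains the proofs, which invoke no outside result.

\section{The Incomplete Model of Sequential Sales}\label{sec:model}

One item is offered by ascending auction in each period $k=1,\ldots,K$. Bidders are risk-neutral, want one unit, and leave once they win. Bidder $i$ values item $k$ at $\theta_i\phi_k$. Here $\phi_k\equiv\phi(Z_k)\geq0$ is a common value component determined by the item's characteristics, and $\theta_i\in[\underline\theta,\bar\theta]$ is her nonnegative private value.\footnote{The sign restriction costs no generality in Theorem~\ref{thm:main}. A negative $\theta_i$ satisfies the gross bound trivially, and the proof of the net bound does not use the sign.} The opening price is $p_k\geq0$ and the bid increment is $\Delta\geq0$. Among the $n_k$ participants in period $k$, bidder $i$'s highest bid is $b_{i,k}\geq0$ and the highest bid overall is $b^{1:n_k}$. A participant \emph{loses} in period $k$ if $b_{i,k}<b^{1:n_k}$.

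Fix a bidder $i$. Her beliefs about period $t$ are described by three numbers: the probability $\tau_t\in[0,1]$ that the item is available, the probability $P_t\in[0,1]$ that she outbids all rivals, and her expected profit $e_t$ given that she does. As in KKP, a winner in period $t$ pays at least $p_t+\Delta$, so
\begin{equation}\label{eq:V}
e_t\leq V_t\equiv\theta_i\phi_t-(p_t+\Delta).
\end{equation}
If $P_t=0$, the value of $e_t$ is irrelevant and is set to $V_t$. Beliefs are otherwise unrestricted and need not be correct. The value of waiting after period $k$, defined in KKP's equation~(2), is
\begin{equation}\label{eq:W}
W_k\equiv\sum_{t=k+1}^{K}\tau_t\,e_t\,P_t\prod_{r=k+1}^{t-1}(1-P_r).
\end{equation}
Empty sums are zero and empty products are one.

Behavior is restricted in two ways.

\begin{assumption}\label{ass:over}
In every period $k$ in which bidder $i$ participates, $b_{i,k}\leq\theta_i\phi_k$.
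\end{assumption}

\begin{assumption}\label{ass:opp}
In every period $k$ in which bidder $i$ loses, $\theta_i\phi_k-(b^{1:n_k}+\Delta)\leq W_k$.
\end{assumption}

\noindent The first rules out overbidding. The second says that a loser finds waiting at least as good as topping the highest bid by one increment.

\section{Identification of Bidder Valuations}\label{sec:id}

\subsection{The Gross and Net Bounds}\label{subsec:bounds}

Suppose first that only one auction remains after period $k$. Then $W_k=\tau_{k+1}e_{k+1}P_{k+1}$ is at most $\max\{0,V_{k+1}\}$, and Assumption~\ref{ass:opp} becomes a comparison between two items. With more auctions remaining, the following conditions make the next item the relevant one for this comparison.

\begin{condition}[Descending common values]\label{cond:desc}
$\phi_1>\phi_2>\cdots>\phi_K$.
\end{condition}

\begin{condition}[Descending net payoffs after period $k$]\label{cond:net}
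$V_{k+1}\geq\cdots\geq V_K\geq0$.
\end{condition}

\noindent Condition~\ref{cond:net} is the dominance condition in KKP's Lemma~3(b). They write it equivalently as $V_t\geq\max\{0,V_{t+1}\}$ for $t=k+1,\ldots,K$, with $V_{K+1}=0$.

\begin{theorem}[KKP's upper bound]\label{thm:main}
Let Assumption~\ref{ass:opp} and Condition~\ref{cond:desc} hold. If bidder $i$ loses in period $k<K$, then
\begin{align}
\theta_i&\leq\frac{b^{1:n_k}+\Delta}{\phi_k-\phi_{k+1}},\label{eq:gross}\\
\theta_i&\leq\frac{b^{1:n_k}-p_{k+1}}{\phi_k-\phi_{k+1}}\quad\text{if Condition~\ref{cond:net} also holds.}\label{eq:net}
\end{align}
A win in period $k$ implies no upper bound on the winner's value below $\bar\theta$.
\end{theorem}

\noindent The last statement concerns the win itself. A winner who lost in an earlier period remains subject to the bounds from that period.

The idea of the proof is that \eqref{eq:W} is affine in each $P_t$. Each $P_t$ can therefore be rounded to zero or one without lowering the sum, after which at most one term is left. This reduces the problem to the case of one remaining auction. The rounding is an operation on the formula. It does not suppose that an actual bidder could change $P_t$ while keeping $e_t$ fixed.

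\subsection{Comparison with the Earlier Proof}\label{subsec:compare}

KKP derive the theorem from their Lemma~3, whose two parts have different proofs. For the gross bound, they merge the last two terms of the sum, rearrange the result to expose a difference of common values, sign that difference by Condition~\ref{cond:desc}, and repeat backward in time. This raises each probability to one, and the ordering is needed to justify that direction at every step. Allowing a probability to move to \emph{either} endpoint removes the need to know the direction, and the calculation disappears. For the net bound, KKP factor out $V_{k+1}$ and bound the remaining sum by the probability of a future win.

Their second argument can be adapted to the gross bound by factoring out $\theta_i\phi_{k+1}$ instead. That is the shortest proof I can extract from their paper. It still has to establish
\[
\sum_{t=k+1}^{K}P_t\prod_{r=k+1}^{t-1}(1-P_r)\leq1,
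\]
either through a telescoping identity or by realizing the products as probabilities of disjoint events. The step is easy, but the present proof does without it, since it never adds two nonzero terms of \eqref{eq:W}.

\subsection{Robustness of the Argument}\label{subsec:robust}

KKP also consider long horizons and impatience. The argument covers the following versions of these extensions.

\begin{itemize}
\item \textbf{Long horizons:} Let $K=\infty$, with $W_k$ the limit of the partial sums in \eqref{eq:W}. The proof bounds each partial sum by $\theta_i\phi_{k+1}$ under Condition~\ref{cond:desc} and by $V_{k+1}$ under Condition~\ref{cond:net}. The limit obeys the same bounds, so Theorem~\ref{thm:main} holds without a deadline.

\item \textbf{Discounting:} A discount factor $\delta\in(0,1]$ replaces $\tau_t$ in \eqref{eq:W} by $\delta^{t-k}\tau_t$. This number is still in $[0,1]$, which is all the proof uses.
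\end{itemize}

\subsection{Sharp Bounds for an Individual Bidder}\label{subsec:sharp}

Condition~\ref{cond:net} involves the unknown $\theta_i$, so a researcher generally cannot check it. It can be dropped by comparing the current item with each later item, and with buying nothing. Suppose that Condition~\ref{cond:desc} holds and $\phi_K>0$, and define
\begin{equation}\label{eq:U}
U_k\equiv\max\left\{\frac{b^{1:n_k}+\Delta}{\phi_k},\ \frac{b^{1:n_k}-p_{k+1}}{\phi_k-\phi_{k+1}},\ \ldots,\ \frac{b^{1:n_k}-p_K}{\phi_k-\phi_K}\right\}.
\end{equation}
For $k=K$ only the first entry is present, and $U_K$ is the static bound of \citet{ht2003}. Let $\mathcal K_i\neq\emptyset$ be the set of periods in which bidder $i$ participates, and let $\mathcal L_i\subseteq\mathcal K_i$ be those in which she loses. A minimum over the empty set is $+\infty$.

\begin{prop}[Sharp interval]\label{prop:sharp}
Let Condition~\ref{cond:desc} hold with $\phi_K>0$, and fix all bids and opening prices.
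\begin{enumerate}
\item[(i)] A value $\theta_i\in[\underline\theta,\bar\theta]$ satisfies Assumptions~\ref{ass:over}--\ref{ass:opp} for some beliefs $(\tau_t,P_t,e_t)_{t\leq K}$ obeying \eqref{eq:V} if and only if
\begin{equation}\label{eq:interval}
\max_{k\in\mathcal K_i}\frac{b_{i,k}}{\phi_k}\leq\theta_i\leq\min_{k\in\mathcal L_i}U_k.
\end{equation}
\item[(ii)] Let $k\in\mathcal L_i$ with $k<K$. Then $U_k$ is at most the gross bound \eqref{eq:gross}. If bidder $i$ satisfies Assumption~\ref{ass:opp} and Condition~\ref{cond:net}, then $U_k$ equals the net bound \eqref{eq:net}.
\end{enumerate}
\end{prop}

For example, take $K=3$, $\Delta=0$, $(\phi_1,\phi_2,\phi_3)=(10,6,5)$, $(p_2,p_3)=(10,5)$, and $b^{1:n_1}=20$. The gross bound is $5$, the net formula gives $2.5$, and $U_1=\max\{2,\,2.5,\,3\}=3$. A bidder with $\theta_i=3$ who is sure of obtaining the third item at its opening price earns $10$ whether she buys now or waits. Thus $U_1$ can improve strictly on the gross bound, while the net formula can fail without Condition~\ref{cond:net}.

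Sharpness here concerns one bidder's value under unrestricted beliefs. It is a different question from sharpness for the valuation distribution, which KKP study with the methods of \citet{cr2017}.

\section{Conclusion}\label{sec:conclusion}

KKP's gross and net bounds both follow from the fact that the value of waiting is maximized by beliefs that leave no uncertainty about winning. The same beliefs show that the interval \eqref{eq:interval} cannot be narrowed using the two behavioral assumptions alone. Tighter bounds on an individual value require further restrictions, such as agreement between beliefs and the observed distribution of later prices.

\appendix

\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With the numbers $\tau_t$ and $e_t$ held fixed, the sum \eqref{eq:W} is affine in each $P_t$, so each $P_t$ in turn can be moved to an endpoint of $[0,1]$ without lowering the sum. The sum is then $\tau_te_t$ for the first $t>k$ with $P_t=1$, or zero if there is no such $t$. Since $\tau_t\in[0,1]$ and $e_t\leq V_t$, Assumption~\ref{ass:opp} gives
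\begin{equation}\label{eq:key}
\theta_i\phi_k-(b^{1:n_k}+\Delta)\leq\max\{0,V_{k+1},\ldots,V_K\}.
\end{equation}
The maximum is at most $\theta_i\phi_{k+1}$ under Condition~\ref{cond:desc}, and it equals $\theta_i\phi_{k+1}-(p_{k+1}+\Delta)$ under Condition~\ref{cond:net}. Solving for $\theta_i$, with $\phi_k-\phi_{k+1}>0$, gives \eqref{eq:gross} and \eqref{eq:net}.\footnote{For \eqref{eq:gross} it is enough that payments are nonnegative: use $\theta_i\phi_t$ in place of $V_t$ throughout.}

The winner of period $k$ does not lose in that period or any later one, so Assumption~\ref{ass:opp} does not restrict her from period $k$ onward. Raising her value to $\bar\theta$ with all bids unchanged also preserves Assumption~\ref{ass:over}. Her win therefore does not exclude $\bar\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Inequality \eqref{eq:key} holds exactly when $\theta_i\phi_k\leq b^{1:n_k}+\Delta$ or $\theta_i(\phi_k-\phi_t)\leq b^{1:n_k}-p_t$ for some $t>k$. It is therefore equivalent to $\theta_i\leq U_k$.

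\emph{Part (i).} The left inequality in \eqref{eq:interval} is Assumption~\ref{ass:over}. The right inequality is necessary because Assumption~\ref{ass:opp} implies \eqref{eq:key} for every $k\in\mathcal L_i$. This includes $k=K$, where $W_K=0$.

Conversely, let $\theta_i$ satisfy \eqref{eq:interval}. For every $t$, set $\tau_t=1$, $e_t=V_t$, and
\[
P_t=\begin{cases}1&\text{if }V_t\geq\max\{0,V_{t+1},\ldots,V_K\},\\ 0&\text{otherwise.}\end{cases}
\]
These beliefs do not depend on $k$. Fix any $k$. If $V_t<0$ for all $t>k$, then $P_t=0$ for all $t>k$ and $W_k=0$. Otherwise, let $s$ be the earliest maximizer of $V_t$ over $t>k$. Then $P_s=1$, and $P_t=0$ for $k<t<s$ because $V_t<V_s$, so $W_k=V_s$. In both cases $W_k=\max\{0,V_{k+1},\ldots,V_K\}$. Assumption~\ref{ass:opp} thus reduces to \eqref{eq:key} for each $k\in\mathcal L_i$, which holds because $\theta_i\leq U_k$.

\emph{Part (ii).} Every numerator in \eqref{eq:U} is at most the nonnegative number $b^{1:n_k}+\Delta$, and every denominator is at least $\phi_k-\phi_{k+1}>0$. This proves the first claim.

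For the second, write $h$ for the net bound and regard $0,V_{k+1},\ldots,V_K$ as affine functions of the private value $\theta$. The function $V_{k+1}$ is the largest at $\theta=\theta_i$ by Condition~\ref{cond:net} and has the largest slope by Condition~\ref{cond:desc}. It is therefore the largest for all $\theta\geq\theta_i$. On that range, \eqref{eq:key} evaluated at $\theta$ is equivalent both to $\theta\leq U_k$ and to $\theta\leq h$. Since \eqref{eq:key} holds at $\theta_i$, the intervals $[\theta_i,U_k]$ and $[\theta_i,h]$ are nonempty and equal. Hence $U_k=h$.
\end{proof}

\end{document}
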